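# Where the unscaled Newton system breaks down for symmetric cone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kheirfam and Mahdavi-Amiri (Bull. Iranian Math. Soc. 42 (2016), no. 7, 55–66) use Nesterov–Todd scaling because the unscaled Newton system can be singular. For a given linear map $M$, we study the infimum $\delta^*(M)$ of their proximity measure over the points where this happens. On a simple Euclidean Jordan algebra of rank at least two, and for strongly monotone $M$, the number $1+\delta^*(M)$ is inversely proportional to the relative distance from $M$ to the maps $u\mapsto\alpha u+\langle a,u\rangle e$. This holds up to factors depending on the algebra and on the relative modulus of monotonicity. On an arbitrary algebra, and for every fixed linear map $E$, the number $\delta^*(I+\varepsilon E)$ has exact order $\varepsilon^{-1/\gamma}$ as $\varepsilon\downarrow0$, where $\gamma$ is the maximum cycle mean of a graph defined by the blocks of $E$; it is infinite for small $\varepsilon$ if $\gamma=0$. As a consequence, we determine all linear maps, monotone or not, whose unscaled system is nonsingular throughout the interior of a symmetric cone.

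**Keywords:** Linear complementarity problem, symmetric cones, AHO direction, $P_0$-matrix, maximum cycle mean.

**MSC(2010):** Primary: 90C33; Secondary: 90C51, 17C20.

## 1. Introduction

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Given a linear map $M$ on $\mathcal J$ and $q\in\mathcal J$, the linear complementarity problem over $\mathcal K$ asks for $x,s\in\mathcal K$ with $s=Mx+q$ and $x\circ s=0$. An interior-point method that linearizes these equations as they stand has to solve
$$M\Delta x-\Delta s=b,\qquad s\circ\Delta x+x\circ\Delta s=\mu e-x\circ s, \tag{1.1}$$
where $b$ is a multiple of the residual. Writing $L(x)u=x\circ u$, we see that (1.1) is uniquely solvable exactly when
$$F(x,s):=L(s)+L(x)M$$
is nonsingular.

For the nonnegative orthant, $F(x,s)$ is nonsingular at all interior pairs if and only if $M$ is a $P_0$-matrix, that is, has nonnegative principal minors [7, Lemma 4.1]. For semidefinite optimization, (1.1) defines the direction of Alizadeh, Haeberly and Overton (AHO) [2], which Todd, Toh and Tütüncü [12] showed need not exist. Shida, Shindoh and Kojima [11] proved existence when $x\circ s$ is positive semidefinite. Monteiro and Zanjácomo [9] proved it in a neighborhood of the central path of constant radius, and Monteiro and Tsuchiya [8] obtained such a neighborhood for second-order cones. Tunçel and Wolkowicz [13] strengthened the two semidefinite conditions and gave criteria for solvability at a given pair. Jordan-algebraic versions of the $P$-property were developed by Gowda, Sznajder and Tao [5]. In their one-step infeasible method, Kheirfam and Mahdavi-Amiri [6, Section 2.2] note that (1.1) may fail to be uniquely solvable, and replace it by a scaled system.

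The sufficient conditions just listed ignore the data of the problem. We ask instead how the failure depends on $M$: for a given map, how far from the central path does it first occur, and when does it never occur? Distance is measured by the proximity $\delta$ of [6], and the infimum of $\delta$ over the singular pairs is denoted by $\delta^*(M)$. We prove three results, which to our knowledge are new.

- If $\mathcal J$ is simple with $r\ge2$ and $M$ is strongly monotone, then $1+\delta^*(M)$ has order $\|M\|/\operatorname{dist}(M,\mathcal C)$, where $\mathcal C$ consists of the maps $u\mapsto\alpha u+\langle a,u\rangle e$ (Theorem 3.5). The lower constant depends only on the relative modulus of monotonicity, and the upper constant only on $\mathcal J$.
- On products of cones this inverse law can fail. For every fixed $E$, the exponent in $\delta^*(I+\varepsilon E)\asymp\varepsilon^{-1/\gamma}$, $\varepsilon\downarrow0$, is given by a cycle mean $\gamma$, provided $\gamma>0$ (Theorem 3.8). Every rational exponent $1/\gamma\ge1$ occurs.
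- For every $\mathcal J$ we find all linear maps with $\delta^*(M)=\infty$ (Theorem 3.9). This extends the $P_0$ theorem from the orthant to all symmetric cones.

The constants in the upper bounds are not explicit, and no new iteration bound is claimed. Two ideas come from elsewhere. The maps in $\mathcal C$ are the Jordan counterpart of the commuting maps of ring theory [3]. Cycle means and diagonal scaling are standard tools for eigenvalue asymptotics in max-algebra [1].

We use the following facts from [4, Chapters II–IV]. The norm of an element is the Frobenius norm, and the norm of a map is the induced norm. We write $x\preceq y$ if $y-x\in\mathcal K$, and $x\prec y$ if $y-x\in\operatorname{int}\mathcal K$. Also, $(a\otimes b)u:=\langle b,u\rangle a$.

The quadratic representation $P(y)=2L(y)^2-L(y^2)$ maps $\mathcal K$ into $\mathcal K$. If $y\succ0$, then $L(y)^{-1}=\int_0^\infty P(\exp(-ty/2))\,dt$ maps $\operatorname{int}\mathcal K$ into itself.

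For an idempotent $c$, the algebra is the orthogonal sum of the eigenspaces $V(c,1)$, $V(c,\frac12)$, $V(c,0)$ of $L(c)$. The map $P(e-c+tc)$ acts on them as $t^2,t,1$, and $P(c)$ is the projection onto $V(c,1)$. Multiplication by an element of $V(c,\frac12)$ sends $V(c,1)\oplus V(c,0)$ into $V(c,\frac12)$.

A Jordan frame $c_1,\dots,c_r$ gives the Peirce decomposition $\mathcal J=\bigoplus_{i\le j}V_{ij}$, with $V_{ii}=\mathbb Rc_i$. The map $L(\sum\lambda_ic_i)$ acts on $V_{ij}$ as $(\lambda_i+\lambda_j)/2$. For $i\ne j$, the component of $u$ in $V_{ij}$ is $u_{ij}=4L(c_i)L(c_j)u$. Peirce spaces with disjoint index sets multiply to zero. If $i,j,l$ are distinct, $u,u'\in V_{ij}$ and $w\in V_{jl}$, then
$$u\circ u'=\tfrac12\langle u,u'\rangle(c_i+c_j),\qquad u\circ w\in V_{il},\qquad u\circ(u\circ w)=\tfrac18\|u\|^2w. \tag{1.2}$$

In a simple algebra, every $V_{ij}$ is nonzero, and the primitive idempotents form a connected real analytic manifold. In general, $\mathcal J=\mathcal J_1\oplus\dots\oplus\mathcal J_m$ with simple ideals $\mathcal J_i$ of identity $e_i$ and rank $r_i$.

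Section 2 defines $\delta^*(M)$ and the block graph. The analysis is in Section 3. Subsection 3.1 proves the estimate behind all the lower bounds, and Subsection 3.2 treats simple algebras. Subsection 3.3 computes the exponent for products, and Subsection 3.4 gives the classification.

## 2. The unscaled Newton system

### 2.1. The breakdown radius

For $x,s\succ0$ and $\mu>0$, the proximity measure of [6] is $\delta(x,s;\mu)=\frac12\|v^{-1}-v\|$, where $v$ is the Nesterov–Todd scaled point. The eigenvalues $\lambda_i$ of $v^2$ are those of $P(x^{1/2})s/\mu$ [10]. Hence
$$4\delta(x,s;\mu)^2=\sum_{i=1}^r\left(\lambda_i+\lambda_i^{-1}-2\right)=\frac{\langle x,s\rangle}{\mu}+\mu\langle x^{-1},s^{-1}\rangle-2r. \tag{2.1}$$
In particular, $\delta^2$ is additive over the simple ideals, and
$$0\prec ae\preceq x,s\preceq be\quad\Longrightarrow\quad\delta(x,s;ab)\le\sqrt{rb/(2a)}. \tag{2.2}$$

Define the *breakdown radius* by
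$$\delta^*(M):=\inf\{\delta(x,s;\mu):\ x,s\succ0,\ \mu>0,\ F(x,s)\text{ singular}\},$$
with $\inf\emptyset=\infty$. Rescaling $x$ and $\mu$ shows that $\delta^*(tM)=\delta^*(M)$ for $t>0$. Every pair in this definition is strictly feasible for the problem with $q=s-Mx$.

For a nonempty $S\subseteq\{1,\dots,m\}$, let $M_S$ be the compression of $M$ to $\mathcal J_S=\bigoplus_{i\in S}\mathcal J_i$.

**Lemma 2.1.** *If $x,s$ are interior to the cone of $\mathcal J_S$ and $\det(L(s)+L(x)M_S)<0$, then $\delta^*(M)\le\delta(x,s;\mu)$ for every $\mu>0$.*

*Proof.* Extend the pair by $x_j=\tau e_j$ and $s_j=\mu e_j/\tau$ for $j\notin S$. This does not change $\delta$. After division by $\mu/\tau$, the new block rows of $F$ tend to those of the identity as $\tau\downarrow0$. Thus $\det F(x,s)<0$ for small $\tau$.

Now replace $s$ by $\mu P(x^{-1/2})(P(x^{1/2})s/\mu)^t$ and decrease $t$ from $1$ to $0$. By (2.1), $\delta$ does not increase, and we reach $(x,\mu x^{-1})$. Continue through pairs $(x',\mu x'^{-1})$, where $\delta=0$, to $(\tau e,\mu e/\tau)$. There $\det F>0$ if $\tau$ is small. So $F$ is singular somewhere along the way. $\square$

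### 2.2. Elementary blocks and the block graph

Let $E$ be a linear map on $\mathcal J$ with blocks $E_{ij}:\mathcal J_j\to\mathcal J_i$. We call a block *elementary* if it has the form
$$E_{ii}=\alpha_iI+e_i\otimes a_{ii},\qquad\text{or}\qquad E_{ij}=e_i\otimes a_{ij}\quad(i\neq j), \tag{2.3}$$
with $\alpha_i\in\mathbb R$ and $a_{ij}\in\mathcal J_j$. If $r_i=1$, every block into $\mathcal J_i$ is elementary, and we set $\alpha_i=0$. For simple $\mathcal J$, the elementary maps form the algebra
$$\mathcal C=\{\alpha I+e\otimes a:\ \alpha\in\mathbb R,\ a\in\mathcal J\}.$$
Being a finite-dimensional algebra containing $I$, it contains the inverse of each of its invertible members.

The *block graph* of $E$ has vertices $1,\dots,m$ and an arc $j\to i$ whenever $E_{ij}\ne0$, loops included. The arc has weight $w_{ij}=0$ if $E_{ij}$ is elementary, and $w_{ij}=1$ otherwise. Put
$$\gamma(E):=\max_{\text{directed cycles}}\frac{\text{total weight}}{\text{number of arcs}},$$
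with $\gamma(E)=0$ if there are no cycles. Thus $\gamma(E)=0$ exactly when all blocks within each strongly connected component are elementary.

We shall rotate Jordan frames in a simple algebra. If $z\in V_{12}$ and $\|z\|^2=2$, then $z^2=(c_1-c_2)^2=c_1+c_2$ and $z\circ(c_1-c_2)=0$. So
$$c_1(\varphi)=\tfrac12\bigl(c_1+c_2+\cos\varphi\,(c_1-c_2)-\sin\varphi\,z\bigr),\qquad c_2(\varphi)=c_1+c_2-c_1(\varphi) \tag{2.4}$$
form a Jordan frame together with $c_3,\dots,c_r$. We have $c_2'(0)=-c_1'(0)=z/2$. At $\varphi=\pi/2$, the element $c_1-c_2$ lies in the new space $V_{12}$. In particular, any element outside $\mathbb Re$ has a nonzero component in $V(c,\frac12)$ for some primitive idempotent $c$.

## 3. Analysis of the breakdown radius

### 3.1. Lower bound for $\delta^*(M)$

The following estimate holds in every Euclidean Jordan algebra and does not involve the rank.

**Lemma 3.1.** *Let $x,s\succ0$, $\mu,\alpha>0$, $\delta=\delta(x,s;\mu)$ and $T=L(s+\alpha x)^{-1}L(x)$. Then*
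$$\alpha\|T\|\le2(1+\delta),\qquad 0\prec\alpha Te\prec e.$$

*Proof.* Replacing $(x,\mu)$ by $(\alpha x,\alpha\mu)$, we may take $\alpha=1$. Put $y=x+s$. Then $Te=L(y)^{-1}x\succ0$ and $e-Te=L(y)^{-1}s\succ0$.

Let $\rho=\delta+\sqrt{1+\delta^2}\le1+2\delta$. By (2.1), the eigenvalues of $P(x^{1/2})s$ lie in $[\mu\rho^{-2},\mu\rho^2]$. Therefore
$$P(x)s\preceq\mu\rho^2x,\qquad y\succeq x+\mu\rho^{-2}x^{-1}\succeq 2\sqrt\mu\,\rho^{-1}e.$$
With $t=\sqrt\mu\,\rho$, the first inequality gives
$$0\preceq P(x+te)s=P(x)s+2t\,x\circ s+t^2s\preceq t^2y+2t\,x\circ s.$$
Combining this with the second, we get $-2\,x\circ s\preceq ty\preceq\frac12\rho^2y^2$. Hence
$$x^2\preceq x^2+s^2=y^2-2\,x\circ s\preceq(1+\tfrac12\rho^2)y^2.$$

For $u\in\mathcal K$, the Peirce decomposition shows that $L(u)^2\le L(u^2)\le2L(u)^2$ as symmetric operators. Consequently,
$$L(x)^2\le L(x^2)\le(1+\tfrac12\rho^2)L(y^2)\le(2+\rho^2)L(y)^2.$$
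It follows that $\|T\|^2\le2+\rho^2\le4(1+\delta)^2$. $\square$

**Corollary 3.2.** *Let $\mathcal J$ be simple with $r\ge2$. Suppose that $\|M\|\le1$ and $\langle Mu,u\rangle\ge\beta\|u\|^2$ for all $u$, where $\beta>0$. Then*
$$1+\delta^*(M)\ge\frac{\beta^2}{28\operatorname{dist}(M,\mathcal C)}.$$

*Proof.* Choose $M_0=\alpha I+e\otimes a$ nearest to $M$, and put $d=\|M-M_0\|$. If $d\ge\beta/2$, the claim is trivial.

Otherwise, $\|M_0\|\le3/2$ and $\langle M_0u,u\rangle\ge\frac\beta2\|u\|^2$. A nonzero traceless $u$ gives $\beta/2\le\alpha\le3/2$, so $\sqrt r\,\|a\|=\|M_0-\alpha I\|\le3$. Let $a_-$ be the negative part of $a$. If $a_-\neq0$, taking for $u$ its support idempotent gives $\alpha-\operatorname{tr}a_-\ge\beta/2$. This also holds if $a_-=0$.

Take $T$ as in Lemma 3.1 and put $\sigma=Te$. Then
$$F(x,s)=L(s+\alpha x)\bigl[I+\sigma\otimes a+T(M-M_0)\bigr].$$
Since $0\prec\alpha\sigma\prec e$, we have $1+\langle a,\sigma\rangle\ge\beta/(2\alpha)$ and $\|\sigma\|\le\sqrt r/\alpha$. Thus
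$$\|(I+\sigma\otimes a)^{-1}\|\le1+\frac{\|\sigma\|\,\|a\|}{1+\langle a,\sigma\rangle}\le\frac7\beta.$$
Also, $\|T\|\le4(1+\delta)/\beta$. So $F(x,s)$ is nonsingular whenever $28(1+\delta)d<\beta^2$. $\square$

### 3.2. Upper bound for $\delta^*(M)$

Throughout this subsection, $\mathcal J$ is simple and $r\ge2$. For a linear map $E$, a nonzero idempotent $c$ and $k\in V(c,\frac12)$, define
$$A_{c,k}(E):V(c,1)\to V(c,1),\qquad u\mapsto P(c)(k\circ Eu).$$
This operator is zero if $E\in\mathcal C$, since then $Eu\in V(c,1)\oplus V(c,0)$. The next lemma is a strong converse.

**Lemma 3.3.** *If $E\notin\mathcal C$, then $\det(I+A_{c,k}(E))<0$ for some $c$ and $k$.*

*Proof.* Assume that all these determinants are nonnegative. We show that $E\in\mathcal C$.

*Step 1.* For primitive $c$, the determinant is $1+\frac12\langle k,Ec\rangle$. Since $k$ is arbitrary,
$$Ec\perp V(c,\tfrac12)\quad\text{for every primitive idempotent }c. \tag{3.1}$$

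*Step 2.* Suppose $r\ge3$. For an ordered Jordan frame, put
$$k=(Ec_2)_{13},\qquad g=(Ec_1)_{23}.$$
We claim that $k=0$ for every frame.

For $z\in V_{12}$ and any $u$, we have $4L(z)L(c_3)u=2z\circ(u_{13}+u_{23})$. By (3.1), $4L(c_i(\varphi))L(c_3)Ec_i(\varphi)=0$ along the rotation (2.4), for $i=1,2$. Differentiation at $\varphi=0$ gives
$$(Ez)_{23}=-2z\circ k,\qquad(Ez)_{13}=-2z\circ g. \tag{3.2}$$
By linearity, these identities hold for all $z\in V_{12}$. Differentiating the definitions of $k$ and $g$ along (2.4) and using (3.2), we obtain
$$k'(0)=-z\circ(k+g),\qquad g'(0)=z\circ(k+g). \tag{3.3}$$

Suppose the claim is false. The set of frames is compact, so we can choose one that maximizes $\|k\|>0$. Since $z\circ k\in V_{23}$ is orthogonal to $k$, (3.3) gives
$$0=\langle k,k'(0)\rangle=-\langle z,k\circ g\rangle$$
for every $z\in V_{12}$ with $\|z\|^2=2$. Hence $k\circ g=0$, and $g=0$ by (1.2). Then $g'(0)=z\circ k\ne0$, again by (1.2). A small rotation therefore produces a frame with
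$$0<\|g\|<\|k\|/3.$$

In this frame, put $c=c_1+c_2$, $p=k\circ g\in V_{12}$ and $A=A_{c,k}(E)$. By (1.2), $\|p\|^2=\|k\|^2\|g\|^2/8>0$, and
$$Au=\tfrac12\langle k,Eu\rangle c_1+k\circ(Eu)_{23}.$$
Thus the range of $A$ lies in $\mathbb Rc_1\oplus V_{12}$. By (3.1), (3.2) and (1.2),
$$Ac_1=p,\qquad Az=-\langle p,z\rangle c_1-\tfrac14\|k\|^2z\quad(z\in V_{12}).$$
Writing $\tau=1-t\|k\|^2/4$, we find
$$\det\bigl(I+A_{c,tk}(E)\bigr)=\tau^{\dim V_{12}-1}\bigl(\tau+t^2\|p\|^2\bigr).$$
The last factor is a quadratic in $t$ with discriminant $\|k\|^2(\|k\|^2/16-\|g\|^2/2)>0$. Its roots are simple, and $\tau\ne0$ at both of them. So the determinant changes sign, a contradiction. The claim follows.

*Step 3.* By Steps 1 and 2, $Ec$ is diagonal in every Jordan frame containing the primitive idempotent $c$. If $c_i,c_j$ are two other members of such a frame, rotating them by $\pi/2$ shows that $\langle Ec,c_i-c_j\rangle=0$. Therefore, for every $r\ge2$, there is a unique number $\alpha(c)$ with
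$$Ec\equiv\alpha(c)\,c\pmod{\mathbb Re}.$$

Along (2.4), the orthogonal projection of the fixed vector $E(c_1+c_2)$ onto $\operatorname{span}\{c_1-c_2,z\}$ equals
$$\tfrac12\bigl(\alpha(c_1(\varphi))-\alpha(c_2(\varphi))\bigr)\bigl(c_1(\varphi)-c_2(\varphi)\bigr).$$
Its values at $\varphi=0$ and $\varphi=\pi/2$ are both equal and orthogonal, so they vanish. Hence $\alpha$ is constant on each Jordan frame.

By spectral decomposition, $Eu\in\mathbb Ru+\mathbb Re$ for every $u$. So $E$ induces a linear map on $\mathcal J/\mathbb Re$ for which every nonzero vector is an eigenvector. Such a map is scalar, which means that $E\in\mathcal C$. $\square$

**Lemma 3.4.** *There is a constant $C_{\mathcal J}$ such that, for every linear map $M\notin\mathcal C$, some $x,s\succ0$ and $\mu>0$ satisfy*
$$\det F(x,s)<0,\qquad\delta(x,s;\mu)\le C_{\mathcal J}\frac{\|M\|}{\operatorname{dist}(M,\mathcal C)}.$$

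*Proof.* The set of maps $E$ with $\|E\|=\operatorname{dist}(E,\mathcal C)=1$ is compact. By Lemma 3.3 and continuity, there are finitely many pairs $(c,k)$ and a number $\zeta>0$ such that each of these maps satisfies, for one of the pairs,
$$\det\bigl(I+A_{c,k}(E)+Z\bigr)<0\quad\text{whenever }\|Z\|\le\zeta. \tag{3.4}$$
Fix $t\in(0,1)$ with $t\|k\|\le\frac12$ and $t^2\|k\|^2\le\zeta$ for all these pairs. It depends only on $\mathcal J$.

By scaling, assume $\|M\|=\frac14$. Put $G=M(I+M)^{-1}$, so that $\|G\|\le\frac13$. Write $G=G_0+\varepsilon E$, where $G_0\in\mathcal C$ is nearest to $G$ and $\varepsilon=\operatorname{dist}(G,\mathcal C)\le\frac13$. Then $\|G_0\|\le\frac23$, and $M_0=(I-G_0)^{-1}-I$ belongs to $\mathcal C$. From
$$M-M_0=(I+M)(G-G_0)(I-G_0)^{-1}$$
we get $0<\operatorname{dist}(M,\mathcal C)\le4\varepsilon$. Also, $\|E\|=\operatorname{dist}(E,\mathcal C)=1$.

Take a pair $(c,k)$ satisfying (3.4) for this $E$, and set
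$$\eta=t^2\varepsilon^2,\qquad s=e-c+\eta c,\qquad x=s+t\sqrt\eta\,k=P(e-c+\sqrt\eta\,c)(e+tk).$$
Then $\frac12s\preceq x\preceq\frac32s$. By (2.2), there is a $\mu$ with $\delta(x,s;\mu)\le\sqrt{3r/2}\,/(t\varepsilon)$, which is a bound of the required form.

It remains to find the sign of the determinant. We have
$$F(x,s)=H(I+M),\qquad H=L(s)+t\sqrt\eta\,L(k)G,\qquad\det(I+M)>0.$$
Partition $H$ according to $V(c,1)\oplus V(c,1)^\perp$. Since $A_{c,k}(G_0)=0$, the first diagonal block is $\eta(I+A_{c,k}(E))$. The off-diagonal blocks have norm at most $t\sqrt\eta\,\|k\|/3$. The second diagonal block is within $\frac16$ of a symmetric operator that is at least $\frac12I$. It therefore has positive determinant and an inverse of norm at most $3$.

The Schur complement of that block is thus $\eta(I+A_{c,k}(E)+Z)$, with $\|Z\|\le t^2\|k\|^2/3\le\zeta$. By (3.4), $\det H<0$. $\square$

Corollary 3.2 and Lemmas 3.4 and 2.1 give our first result.

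**Theorem 3.5.** *Let $\mathcal J$ be simple with $r\ge2$. Every linear map $M\notin\mathcal C$ satisfies*
$$\delta^*(M)\le C_{\mathcal J}\frac{\|M\|}{\operatorname{dist}(M,\mathcal C)}.$$
*If, in addition, $\langle Mu,u\rangle\ge\beta\|M\|\|u\|^2$ for all $u$ and some $\beta>0$, then*
$$1+\delta^*(M)\ge\frac{\beta^2}{28}\,\frac{\|M\|}{\operatorname{dist}(M,\mathcal C)}.$$

### 3.3. Value of the exponent for products of cones

Now let $\mathcal J$ be arbitrary. Fix a linear map $E$, and put $M=I+\varepsilon E$ and $\gamma=\gamma(E)$. Constants in this subsection may depend on $E$ and $\mathcal J$.

Take $\alpha_i$ from (2.3) if $E_{ii}$ is elementary, and $\alpha_i=0$ otherwise. Let $E'=E-\bigoplus_i\alpha_iI$, and assume that $\varepsilon|\alpha_i|\le\frac15$ for all $i$. Then
$$F(x,s)=L(y)(I+\varepsilon TE'),\qquad y_i=s_i+(1+\varepsilon\alpha_i)x_i,\qquad T=\bigoplus_iT_i,\quad T_i=L(y_i)^{-1}L(x_i). \tag{3.5}$$
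For an arc of weight zero, $T_iE'_{ij}=(T_ie_i)\otimes a_{ij}$. Lemma 3.1, applied in $\mathcal J_i$, therefore gives
$$\|T_iE'_{ij}\|\le C(1+\delta)^{w_{ij}} \tag{3.6}$$
for every arc $j\to i$, where $\delta=\delta(x,s;\mu)$. All other blocks of $TE'$ are zero.

**Lemma 3.6.** *The operator $F(x,s)$ is nonsingular if $\varepsilon mC(1+\delta)^\gamma<1$.*

*Proof.* A walk with $N$ arcs decomposes into cycles and a path with fewer than $m$ arcs. Its weight is thus at most $\gamma N+m$. Summing over walks and using (3.6), we get
$$\|(TE')^N\|\le m^{N+1}C^N(1+\delta)^{\gamma N+m}.$$
So the spectral radius of $TE'$ is at most $mC(1+\delta)^\gamma$, and (3.5) applies. $\square$

**Lemma 3.7.** *If $\gamma>0$, then $\delta^*(I+\varepsilon E)=O(\varepsilon^{-1/\gamma})$ as $\varepsilon\downarrow0$.*

*Proof.* If some $E_{ii}$ is not elementary, then $\gamma=1$. Apply Lemma 3.4 to $I+\varepsilon E_{ii}$, whose distance from the elementary maps is a positive constant times $\varepsilon$. Lemma 2.1 with $S=\{i\}$ finishes this case.

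Suppose now that all diagonal blocks are elementary. Among the cycles of mean $\gamma$, choose a shortest one. Number it $1\to2\to\dots\to\ell\to1$, where $\ell\ge2$ and indices are read modulo $\ell$. By Lemma 2.1, we may discard the other ideals and look for a negative determinant.

Put $w_i=w_{i,i-1}$, and choose numbers $\pi_i$ with $\pi_i-\pi_{i-1}=w_i-\gamma$. Any other arc $j\to i$, followed by the part of our cycle from $i$ to $j$, forms a shorter cycle. Its mean is less than $\gamma$, so
$$w_{ij}-\gamma+\pi_j-\pi_i<0\qquad(j\ne i-1). \tag{3.7}$$

*Choice of directions.* If $w_i=1$, let $f_i$ range over the primitive idempotents of $\mathcal J_i$. If $w_i=0$, let it range over the set $\{f:\frac14e_i\prec f\prec\frac12e_i\}$. Each range is a connected analytic manifold that spans $\mathcal J_i$. We impose the following conditions.

- If $w_i=1$, then $E_{i,i-1}f_{i-1}$ has a nonzero component in $V(f_i,\frac12)$.
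- If $w_i=0$, then $\langle a_{i,i-1},f_{i-1}\rangle\ne0$.

Each condition says that an analytic function on the product of these manifolds is nonzero. None of the functions vanishes identically. For $w_i=0$, this holds because $a_{i,i-1}\neq0$. For $w_i=1$, some $f_{i-1}$ has $E_{i,i-1}f_{i-1}\notin\mathbb Re_i$, and the last observation of Subsection 2.2 supplies $f_i$. Hence all the conditions can be met at once.

If $w_i=1$, let $k_i$ be a multiple of the component just mentioned with $\|k_i\|=\frac18$, and put $b_i=\frac12E_{i,i-1}^*k_i$. If $w_i=0$, put $b_i=a_{i,i-1}$. Then
$$\Gamma:=\prod_{i=1}^\ell\langle b_i,f_{i-1}\rangle\ne0.$$
At least one $w_i$ equals $1$. Reversing that $k_i$ if necessary, we may assume $(-1)^\ell\Gamma>0$. Fix $\lambda>0$ with $(-\lambda)^\ell\Gamma>1$.

*Choice of points.* Let $\Theta=(\lambda/\varepsilon)^{1/\gamma}$, which exceeds $1$ for small $\varepsilon$. Define
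$$
\begin{aligned}
&y_i=e_i-f_i+\Theta^{-2}f_i,&&x_i=\tfrac12y_i+\Theta^{-1}k_i&&\text{if }w_i=1,\\
&y_i=e_i,&&x_i=f_i&&\text{if }w_i=0,
\end{aligned}
$$
and $s_i=y_i-(1+\varepsilon\alpha_i)x_i$. In the first case,
$$x_i=P(e_i-f_i+\Theta^{-1}f_i)(\tfrac12e_i+k_i),$$
so $\frac38y_i\preceq x_i\preceq\frac58y_i$. In both cases, $\frac14\Theta^{-2}e_i\preceq x_i,s_i\preceq e_i$. By (2.2), $\delta(x,s;\mu)\le\sqrt{2r}\,\Theta$ for a suitable $\mu$.

If $w_i=1$, then $L(y_i)^{-1}=\Theta^2f_i\otimes f_i+O(1)$, and so $\Theta^{-1}T_i\to\frac12f_i\otimes k_i$. If $w_i=0$, then $T_i=L(f_i)$. In either case,
$$\Theta^{-w_i}T_iE_{i,i-1}\to f_i\otimes b_i\qquad(\varepsilon\downarrow0).$$

Conjugate $\varepsilon TE'$ by $\bigoplus_i\Theta^{\pi_i}I$. Its $(i,j)$ block becomes $\lambda\Theta^{-\gamma+\pi_j-\pi_i}T_iE'_{ij}$. For $j=i-1$, this tends to $\lambda f_i\otimes b_i$. For all other $j$, it tends to zero by (3.6) and (3.7). Consequently,
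$$\det(I+\varepsilon TE')\longrightarrow1-(-\lambda)^\ell\Gamma<0.$$
By (3.5) and Lemma 2.1, $\delta^*(M)\le\sqrt{2r}\,\Theta$ for small $\varepsilon$. $\square$

Together, the two lemmas determine the order of the breakdown radius.

**Theorem 3.8.** *Let $E$ be a linear map on a Euclidean Jordan algebra. If $\gamma(E)=0$, then $\delta^*(I+\varepsilon E)=\infty$ for all sufficiently small $\varepsilon>0$. If $\gamma(E)>0$, there are constants $C_1,C_2>0$, depending on $E$ and the algebra, such that*
$$C_1\varepsilon^{-1/\gamma(E)}\le\delta^*(I+\varepsilon E)\le C_2\varepsilon^{-1/\gamma(E)}$$
*for all sufficiently small $\varepsilon>0$.*

For example, take $\ell\ge2$ copies of the real symmetric $2\times2$ matrices. Let $E_{i,i-1}$ be the identity for $n$ of the indices $i$, where $1\le n\le\ell$, and $e_i\otimes e_{i-1}$ for the remaining ones. Let all other blocks vanish. Then $I+\varepsilon E$ is strongly monotone for small $\varepsilon$, and its breakdown radius has order $\varepsilon^{-\ell/n}$. Thus every rational exponent at least $1$ occurs.

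### 3.4. Maps without breakdown

Suppose $\gamma(M)=0$, and let $S$ be a strongly connected component of the block graph of $M$. Write the blocks $M_{ij}$, $i,j\in S$, in the form (2.3). For idempotents $c_j\in\mathcal J_j$, possibly zero, define the real matrix
$$B_S(c)=\operatorname{diag}(\alpha_i)_{i\in S}+\bigl[\langle a_{ij},c_j\rangle\bigr]_{i,j\in S}.$$

**Theorem 3.9.** *Let $M$ be any linear map on a Euclidean Jordan algebra. System (1.1) is uniquely solvable at every pair $x,s\in\operatorname{int}\mathcal K$ if and only if the following conditions hold:*

1. *$\gamma(M)=0$;*
2. *all the numbers $\alpha_i$ are nonnegative;*
3. *$B_S(c)$ is a $P_0$-matrix for every strongly connected component $S$ and every choice of idempotents.*

*If $M$ is monotone, condition 1 alone is necessary and sufficient.*

*Proof.* We have
$$L(s)+L(x)(I+\varepsilon M)=L(s+x)+L(\varepsilon x)M.$$
Hence $\delta^*(M)=\infty$ implies $\delta^*(I+\varepsilon M)=\infty$ for all $\varepsilon>0$. By Theorem 3.8, condition 1 is necessary.

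Assume condition 1. A suitable ordering of the components makes $F(x,s)$ block triangular, with diagonal blocks $L(s_S)+L(x_S)M_S$. It therefore suffices to treat one component, and we drop the subscript $S$.

If $\alpha_i<0$, then $r_i\ge2$. Choose $s_i=-\alpha_ix_i$. The $i$-th block row of $F$ then has range in $\mathbb Rx_i$, so $F$ is singular. Thus condition 2 is necessary.

Assume condition 2 as well, and put $y_j=s_j+\alpha_jx_j$ and $\sigma_j=L(y_j)^{-1}x_j$. Sylvester's determinant identity gives
$$\det F(x,s)=\det L(y)\cdot\det\bigl(I+[\langle a_{ij},\sigma_j\rangle]\bigr). \tag{3.8}$$
For interior pairs, $\sigma_j\succ0$ and $e_j-\alpha_j\sigma_j=L(y_j)^{-1}s_j\succ0$.

Suppose that $F$ is nonsingular at all interior pairs. Its determinant is positive for $s=e$ and small $x$, so it is nonnegative on $\mathcal K\times\mathcal K$. Fix $S'\subseteq S$. In (3.8), take $x_j=t_jc_j$ and $s_j=e_j-\alpha_jx_j$, with $1/t_j>\alpha_j$ for $j\in S'$ and $t_j=0$ otherwise. Then $y=e$ and $\sigma=x$. Divide by $\prod_{j\in S'}t_j$ and let $1/t_j\downarrow\alpha_j$. The limit is the principal minor of $B(c)$ on $S'$. This proves condition 3.

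Conversely, assume condition 3. By spectral decomposition, $\sigma_j=\sum_lt_{jl}c_{jl}$ with nested idempotents $c_{jl}$, coefficients $t_{jl}\ge0$ and $\sum_lt_{jl}=\lambda_{\max}(\sigma_j)$. The $j$-th column of the last matrix in (3.8) is then the sum of two terms:

- the $j$-th unit vector times $1-\alpha_j\lambda_{\max}(\sigma_j)>0$;
- a nonnegative combination of $j$-th columns of matrices $B(c)$.

By multilinearity, its determinant is a positive number plus a nonnegative combination of principal minors of such matrices. Hence $\det F(x,s)>0$.

Finally, suppose that $M$ is monotone and satisfies condition 1. Its compression to a component is again monotone. Let $F(x,s)u=0$ on that component. Since $(Mu)_i\in\mathbb Ru_i+\mathbb Re_i$, we can write $u=\sum\xi_lc_l$ and $Mu=\sum\eta_lc_l$ in one Jordan frame. Taking the inner product of $F(x,s)u=0$ with $c_l$ gives
$$\xi_l\langle s,c_l\rangle+\eta_l\langle x,c_l\rangle=0.$$
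So $\xi_l\eta_l\le0$, with equality only if $\xi_l=\eta_l=0$. As $\sum\xi_l\eta_l=\langle u,Mu\rangle\ge0$, we conclude that $u=0$. $\square$

For the orthant, conditions 1 and 2 are automatic and condition 3 says that $M$ is a $P_0$-matrix, so we recover [7, Lemma 4.1]. For a simple algebra, $B(c)$ is the number $\alpha+\langle a,c\rangle$, whose minimum over idempotents is $\alpha-\operatorname{tr}a_-$. This gives the following closed form.

**Corollary 3.10.** *On a simple Euclidean Jordan algebra of rank at least two, system (1.1) is uniquely solvable at every interior pair if and only if*
$$Mu=\alpha u+\langle a,u\rangle e\quad\text{for all }u,\qquad\text{with }\alpha\ge\operatorname{tr}a_-.$$
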